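# Sample Complexity of Multiclass Universum SVM with Random Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A Universum obtained by averaging training samples contains no new information. We prove that it can nevertheless reduce the sample complexity of a kernel SVM to its $r$-th root, where $r$ is the number of samples in each average. Consider any multiclass decision tree of depth $k$ on $d$ attributes, under any smoothed input distribution. Multiclass Universum SVM (MU-SVM) with a Gaussian kernel and rounded averages classifies every input correctly after $O(d^{k/r}\log d)$ samples. The same holds for a polynomial kernel. Among kernels of bounded order the exponent $k/r$ is optimal, and $\Omega(d^k)$ samples are needed without a Universum. With $r=O(\log d)$, MU-SVM needs only $O(\log d)$ samples, even if an adversary replaces a constant fraction of them. We also give bounds for unrounded averages.

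## 1. Introduction

Universum learning supplements a training set with examples that belong to none of the classes, and asks the classifier to be undecided on them (Vapnik, 2006; Weston et al., 2006). It is intended for problems with many attributes and few samples. Dhar, Cherkassky and Shah (2018) formulated it for several classes as MU-SVM. On both of their data sets with a nonlinear kernel, the best Universum came from *random averaging* (RA) of the training samples themselves. Their direct formulation also did better than combinations of binary machines. This raises a basic question: how much can be gained from contradictions that are manufactured from the training set?

Existing analyses do not answer it. Sinz et al. (2008) interpret the Universum as a projection of the feature space, and Cherkassky et al. (2011) give empirical conditions for RA to help. Dhar et al. (2019) bound the Natarajan dimension of MU-SVM for a given Universum, but a comparison of upper bounds does not yield a separation. Weston et al. (2006) observed that a hand-built Universum of basis vectors produces an $\ell_1$ penalty. For the related Mixup technique, benefits over ordinary training have been proved in particular data models (Oh & Yun, 2023; Chidambaram et al., 2023).

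On the other side, maximum margin classifiers with Boolean kernels can generalize poorly (Khardon & Servedio, 2005). Dimension arguments show that kernel machines need about $d^k$ samples to learn interactions of $k$ attributes (Allen-Zhu & Li, 2019; Kamath et al., 2020). Algorithms outside the kernel family, such as Winnow (Littlestone, 1988), need only $O(\log d)$. We show that averaging lets MU-SVM cover this entire gap.

The paper makes four contributions.

1. With averages of $r\ge3$ samples that are not all from one class, MU-SVM learns **every** depth-$k$ decision tree exactly. It needs $O(d^{k/r}\log d)$ samples if the averages are rounded. For binary attributes and unrounded averages it needs $O(d^{\lceil k/r\rceil}\log d)$ (Section 3.3, Theorem 1).
2. With one sample from each of the $L$ classes, as in Dhar et al. (2018), the corresponding bounds hold for modular sums with $r=L$ (Section 3.3, Theorem 2).
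3. With averages of logarithmic length, $O(\log d)$ samples suffice, and adversarial corruption is tolerated (Section 3.3, Theorem 3).
4. Lower bounds show that $k/r$ is the right exponent for kernels of bounded order. They separate MU-SVM from both SVM and one-vs-all Universum SVM (Section 4, Theorem 4).

Section 5 discusses the limitations. All proofs are in Appendix A.

## 2. Multiclass Universum SVM

Let $(x_i,y_i)_{i=1}^n$ be training samples with $L$ classes, let $\mathcal U$ be a finite Universum, and let $K$ be a kernel. MU-SVM chooses scores $f_1,\dots,f_L$ in the Hilbert space of $K$ that minimize

$$
\frac12\sum_l\|f_l\|^2+C\sum_{i=1}^n\max_l\big(\mathbb 1[l\ne y_i]+f_l(x_i)-f_{y_i}(x_i)\big)+C^*\sum_{u\in\mathcal U}\sum_l\big[\max_{l'}f_{l'}(u)-f_l(u)-\Delta\big]_+ . \tag{1}
$$

The predicted class has the largest score, and we count ties as errors. For an empty Universum, (1) is the SVM of Crammer and Singer (2002).

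The minimizer is unique. Its optimality conditions give

$$
f_l=\sum_i\alpha_{il}K(x_i,\cdot)+\sum_{u\in\mathcal U}\beta_{ul}K(u,\cdot), \tag{2}
$$

where $\sum_l\alpha_{il}=\sum_l\beta_{ul}=0$, $\;0\le\alpha_{iy_i}\le C$, and $\alpha_{il}\le0$ for $l\neq y_i$. Moreover, $\alpha_{iy_i}=C$ whenever sample $i$ has positive loss.

In particular $\sum_lf_l=0$. So if the minimum of (1) is at most $V$, then

$$
\|f_l\|^2\le2V,\qquad f_{y_i}(x_i)-f_l(x_i)\ge1-\frac VC\quad(l\ne y_i),\qquad |f_l(u)|\le\Delta+\frac V{C^*}\quad(u\in\mathcal U). \tag{3}
$$

## 3. MU-SVM with Random Averaging

### 3.1 Data, Universum and kernels

Inputs are *words* $x\in\Sigma^d$ over an alphabet of $q\ge2$ symbols. Labels are assigned by an unknown decision tree of depth at most $k$, where $2\le k\le d$. Each node of the tree reads one attribute. Let $S$ be the set of attributes read anywhere in the tree, so $|S|\le q^k$.

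Training inputs are i.i.d. from a *$p$-smooth* distribution. This means any mixture of product distributions in which every symbol has probability at least $p>0$ at every attribute. For example, one may draw a word from an arbitrary distribution and then replace each attribute independently by a uniform symbol with probability $qp$. The attributes may therefore be strongly correlated.

**Definition 1 (averages).** Let $r\ge3$ words form the rows of an array $X$. We consider three averages $\operatorname{av}(X)$.

- The *one-hot average* is the mean of the rows, with each attribute encoded as a unit vector in $\mathbb R^q$.
- The *rounded average* is the one-hot average rounded down. It keeps the attributes on which all rows agree and leaves the others blank.
- The *binary average*, for $q=2$, is the mean of the rows as vectors in $\{0,1\}^d$.

Each attribute of an average lies in a finite set $\Omega$. A word is encoded as the average of $r$ copies of itself. Put $\theta=k/r$ for rounded averages and $\theta=\lceil k/r\rceil$ for the other two.

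Rounded averages are intersections of examples. Shah and Meinshausen (2014) used intersections within one class to search for interactions. Here they are taken across classes and used as contradictions.

**Definition 2 (Universum).** Under the *mixed rule*, an array is admissible if its rows do not all have the same label. Under the *one-per-class rule*, $r=L$ and an array is admissible if its labels are distinct. The Universum $\mathcal U$ consists of the averages of all admissible arrays of training samples. The *population Universum* $\mathcal U^*$ consists of the averages of all admissible arrays of words.

Thus $|\mathcal U|\le n^r$. One may instead draw $O(n^r\log(n^r/\delta))$ admissible arrays at random. These include every admissible array with probability at least $1-\delta$, and repetitions do not affect our proofs.

We use two kernels. The first is the RBF kernel
$$K(u,v)=\exp(-\gamma\|u-v\|_1).$$
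This is the Laplacian kernel. On words and rounded averages it coincides with the Gaussian kernel.

To describe the second, note that all scalar coordinates lie on a grid in $[0,1]$. Its step is $h=1$ for rounded averages and $h=1/r$ otherwise. Fix the origin $o=1/r$ for binary averages and $o=0$ otherwise. For grid vectors, write $c\preceq u$ if each $c_j$ lies in the closed interval between $o$ and $u_j$. Let $|c|$ count the coordinates different from $o$.

The *conjunction kernel* counts the vectors $c\preceq u,v$ with $|c|\le k$. For rounded averages it is the polynomial kernel $\sum_{t\le k}\binom{\langle u,v\rangle}{t}$.

Both kernels have the form

$$
K(u,v)=Z(u)Z(v)\sum_{c\preceq u,\ c\preceq v}\lambda(c). \tag{4}
$$

For the conjunction kernel, $Z=1$ and $\lambda(c)=\mathbb 1[|c|\le k]$. For the RBF kernel, a telescoping sum in each coordinate gives

$$
Z(u)=e^{-\gamma\sum_j|u_j-o|},\qquad \lambda(c)=\prod_{j:\,c_j\ne o}\big(e^{2\gamma|c_j-o|}-e^{2\gamma(|c_j-o|-h)}\big).
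$$

For $\gamma\le1/8$, every factor of this product lies in $[\gamma/r,3\gamma]$.

By (2) and (4), the MU-SVM solution satisfies

$$
f_l(u)=Z(u)\sum_{c\preceq u}W_l(c),\qquad W_l(c)=\lambda(c)\Big(\sum_{i:\,c\preceq x_i}Z(x_i)\alpha_{il}+\sum_{v\in\mathcal U:\,c\preceq v}Z(v)\beta_{vl}\Big), \tag{5}
$$

and $\|f_l\|^2=\sum_{\lambda(c)>0}W_l(c)^2/\lambda(c)$.

Throughout, $0<\delta\le1/2$. The letter $B$ denotes constants that depend only on $k,r,q,L,p$ and may change from line to line.

### 3.2 What the Universum enforces

A function has *order $k$* if it is a sum of functions that each depend on at most $k$ attributes. These functions form a space of dimension $\Theta(d^k)$.

The $n^r$ averages of $n$ samples are highly dependent. The key lemma shows that they still determine every function in this space. For rounded averages, this happens as soon as $n^r$ exceeds the dimension by a polylogarithmic factor.

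**Lemma 1.** *Let $A_1,\dots,A_r$ be samples of at least $Bd^\theta\log(d/\delta)$ words each. Suppose all the words are independent, and each has its own product distribution with symbol probabilities at least $p$. With probability at least $1-\delta$, every $F:\Omega^d\to\mathbb R$ of order $k$ satisfies*

$$
\max_{\Omega^d}|F|\le\frac{Bd^{3k}}{\delta}\ \max_{X\in A_1\times\dots\times A_r}|F(\operatorname{av}X)|.
$$

We apply this to the low-order part of the MU-SVM solution,
$$P_l(u)=\sum_{c\preceq u,\ |c|\le k}W_l(c).$$
For a sufficiently large constant $A=A(k,r,q,L,p)$, put $\varepsilon=(\delta/d)^A$ and assume

$$
n\ge A\,d^{\theta}\log(d/\delta),\qquad 0<\gamma\le\varepsilon^2,\qquad0\le\Delta\le\varepsilon,\qquad C,C^*\ge\gamma^{-k}/\varepsilon. \tag{6}
$$

For the conjunction kernel, drop the condition on $\gamma$ and read $\gamma^{-k}$ as $1$. All parameters can be taken polynomial in $d/\delta$ or its inverse, and none depends on the tree.

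**Lemma 2.** *Take any of the three averages, either rule and either kernel. Assume (6) and put $\tau=B\varepsilon d^{4k}/\delta$. With probability at least $1-\delta$:*

1. *every element of $\Sigma^S$ is the restriction of some training input;*
2. *$|f_l/Z-P_l|\le\tau$ on all words;*
3. *$P_{y_i}(x_i)-P_l(x_i)\ge1-\tau$ for all $i$ and all $l\ne y_i$;*
4. *$|P_l|\le\tau$ on the whole population Universum $\mathcal U^*$.*

### 3.3 Sample complexity

**Theorem 1.** *Use the mixed rule, with rounded or binary averages and either kernel. Assume (6). For every decision tree of depth at most $k$ and every $p$-smooth distribution, with probability at least $1-\delta$, MU-SVM classifies every word correctly.*

For rounded averages and $r>k$, the required sample size is sublinear in $d$. This is the regime for which Universum learning was designed.

The mechanism is as follows. Samples with different labels cannot reach the same leaf, so the true classifier can be represented by scores that vanish on $\mathcal U^*$. Conversely, vanishing on $\mathcal U^*$ forces zero weight on every conjunction that does not determine the label. The effect resembles Valiant's (1984) elimination algorithm. Here it is produced by linear constraints in a single quadratic program.

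The one-per-class rule gives fewer contradictions. It still suffices for sums modulo $L$, the multiclass analogue of parity.

**Theorem 2.** *Let $\Sigma=\mathbb Z_L$ with $L\ge3$, and let $y=\sum_{i\in S}x_i \bmod L$ with $|S|=k$. Use the one-per-class rule and either kernel, and assume (6). The conclusion of Theorem 1 holds in both of the following cases:*

*(a) rounded averages, with $\theta=k/L$;*

*(b) one-hot averages and odd $L$, with $\theta=\lceil k/L\rceil$.*

Case (b) is the RA Universum of Dhar et al. (2018), without modification.

Longer averages give logarithmic sample size and robustness. In the next theorem, the dependence on all parameters is explicit.

**Theorem 3.** *There is an absolute constant $A_0$ with the following property. Put $D=(qd+1)^k$ and $a_0=p^{4k}/4$. Let*

$$
n\ge A_0\,k\,p^{-4k-1}\log(qd/\delta),\qquad r\ge (A_0/p)\log(d/\delta)\ \text{ with $r$ even}.
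$$

*An adversary inspects the training set and replaces at most a fraction $\eta=p^{8k}/64$ of it by arbitrary labeled words. Then $\lceil2a_0^{-r}\log(3D/\delta)\rceil$ independent uniform $r$-tuples of samples are drawn. A tuple is kept if its first half has one label and its second half has another. Let $\mathcal U$ consist of the rounded averages of the kept tuples.*

*Use the conjunction kernel with $\Delta=0$, $C=1/(16nD)$ and $C^*\ge2^{k+2}nD$. For every tree of depth at most $k$ and every $p$-smooth distribution, with probability at least $1-\delta$, MU-SVM classifies every word correctly.*

For fixed $p$ and the smallest allowed $r$, the Universum has size $(d/\delta)^{O(k)}$. Trees of depth $\log s$ are thus learned from $\operatorname{poly}(s)\log(d/\delta)$ samples.

## 4. Comparison with SVM and One-vs-All

We now show how many samples any kernel expansion on averages requires. For scores $f=(f_1,\dots,f_L)$, let $\bar f$ be $f$ minus its mean over the classes. If $\bar f=0$, every prediction is a tie. Otherwise define the *spread*

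$$
\sigma(f)=\frac{\mathbb E|\bar f(x)|}{(\mathbb E|\bar f(x)|^2)^{1/2}},
$$

where $|\cdot|$ is the Euclidean norm. The spread is small only if most of the energy of the scores lies on a small set of inputs.

**Theorem 4.** *Let $L\ge2$, let the inputs be uniform on $\mathbb Z_L^d$, and let $y=\sum_{i\in S}x_i\bmod L$ for a uniformly random $k$-set $S$. Fix any kernel $K$ and any $r\ge1$. Suppose a learner outputs scores in the span of the functions $K(v,\cdot)$, where $v$ is a training input or an average of $r$ training inputs. Put $N=2n^r$.*

*(a) For every $\sigma_0>0$, the probability that $\sigma(f)\ge\sigma_0$ and the test error is at most $(\sigma_0/8L)^2$ is at most*
$$\frac{16L^2N}{\sigma_0^2\binom dk}.$$

*(b) If every $K(v,\cdot)$ has order $\kappa$ on words, then $\sigma(f)\ge(3\sqrt L)^{-\kappa}$ whenever $\bar f\neq0$.*

*(c) For every kernel, the probability of zero test error is at most $4L^2N^2/\binom dk$.*

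Part (a) adapts the usual dimension argument (Allen-Zhu & Li, 2019; Kamath et al., 2020). Part (c) adapts the method of Forster (2002).

Parts (a) and (b) show that a kernel of bounded order needs $n=\Omega(d^{k/r})$ to reach a small constant error. This covers all polynomial kernels of fixed degree, and it matches Theorem 1 for rounded averages up to the logarithm. The case $r=1$ contains SVM. The case $r=2$ contains one-vs-all Universum SVM with pairwise averages. Table 1 collects the consequences.

**Table 1.** Samples needed for sums of $k$ attributes modulo $L\ge3$, with kernels of bounded order and rounded averages.

| Method | Necessary | Sufficient |
|---|---|---|
| SVM | $\Omega(d^k)$ | – |
| One-vs-all, pairwise averages | $\Omega(d^{k/2})$ | – |
| MU-SVM, one sample per class | $\Omega(d^{k/L})$ | $O(d^{k/L}\log d)$ |
| MU-SVM, mixed $r$-fold averages | $\Omega(d^{k/r})$ | $O(d^{k/r}\log d)$ |
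| MU-SVM, $r=O(\log d)$ | – | $O(\log d)$ |

By part (c), no kernel at all lets SVM reach zero error with $o(d^{k/2})$ samples. All three MU-SVM rows are below this unconditional bound.

## 5. Conclusions

Contradictions generated from the training set can change the exponent in the sample complexity of an SVM. With rounded $r$-fold averages, the exponent for depth-$k$ trees falls from $k$ to $k/r$, and it vanishes when $r$ is logarithmic. Under the one-per-class rule the gain on modular sums grows with the number of classes, which gives a provable advantage to the direct multiclass formulation.

The results have limits. The attributes are discrete. Theorems 1 and 2 need exact labels, have large constants, and use a polynomially small $\gamma$ for the RBF kernel. We do not claim that this mechanism accounts for the gains on any particular data set. Finally, for kernels of unbounded order, the constant-error lower bound retains the condition on the spread. Kamath et al. (2020) explain why unrestricted bounds of this kind run into hard questions in circuit complexity.

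## A. Proofs

### A.1 Proof of Lemma 1

We recover each coefficient of $F$ as a weighted sum of its values on the sampled averages. The weights are built by repeatedly correcting a residual with fresh samples, as in the golfing scheme of Gross (2011). The main work is to choose the weights and the norm so that a batch of only $O(d^\theta)$ words contracts the residual.

Fix $*\in\Omega$, taken to be the blank for rounded averages. A *pattern* $a$ consists of a set $T(a)$ of $|a|\le k$ attributes, with values $a_i\in\Omega\setminus\{*\}$ on that set. Let $e_a(u)$ indicate that $u$ agrees with $a$ on $T(a)$. There are at most $Bd^k$ patterns, and their indicators span the functions of order $k$.

Write $e_a(X)$ for $e_a(\operatorname{av}X)$, and write $a\subseteq b$ if $b$ extends $a$. For vectors indexed by patterns, define

$$
|\rho|_*^2=\sum_a d^{-|a|}\rho_a^2 .
$$

**First, weights for one column.** For each $\omega\ne*$ and each row $j$, there is a function $\pi_{\omega,j}:\Sigma^r\to\mathbb R$ with two properties.

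(i) Its sum over the columns with average $\omega'$ is $1$ if $\omega'=\omega$, is $-1$ if $\omega'=*$, and is $0$ otherwise.

(ii) For unrounded averages, summing it over the entry in row $j$ gives zero. For rounded averages, summing it over the entry in any one row other than $j$ gives zero.

For unrounded averages, $\Omega$ is the set of multisets of $r$ symbols. Join $*$ to $\omega$ by a path that changes one symbol at a time. Each step is realized by two columns that differ only in row $j$. Let $\pi_{\omega,j}$ be the sum, along the path, of the differences of their indicators.

For rounded averages, $\omega$ is a symbol. Pick another symbol $\omega'$ and set

$$
\pi_{\omega,j}(s_1,\dots,s_r)=\mathbb 1[s_j=\omega]\prod_{j'\ne j}\big(\mathbb 1[s_{j'}=\omega]-\mathbb 1[s_{j'}=\omega']\big).
$$

Its total is zero. On constant columns it is $1$ at $(\omega,\dots,\omega)$ and $0$ elsewhere. Both properties follow.

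**Second, weights for one batch.** Take $\nu$ words from each of the $r$ samples. Let $\hat{\mathbb E}$ denote the mean over the resulting $\nu^r$ arrays. For each such array, let $\mu_i\ge p^r$ be the law of its column $X_i$. This law may differ between arrays.

For each pattern $a$, assign the attributes $i\in T(a)$ to rows $j(i)$, with at most $\lceil k/r\rceil$ attributes per row. Put

$$
\psi_a(X)=\prod_{i\in T(a)}\frac{\pi_{a_i,j(i)}(X_i)}{\mu_i(X_i)},\qquad M_{ba}=\mathbb E\,\hat{\mathbb E}[\psi_ae_b].
$$

The factors of $\psi_a$ are independent, bounded by $B$, and have mean zero. By (i), $M_{ba}=0$ unless $a\subseteq b$. Also $M_{aa}=1$, and all entries lie in $[0,1]$. Hence

$$
|M\rho|_*^2\le2^k\sum_a\rho_a^2\sum_{b\supseteq a}d^{-|b|}\le B|\rho|_*^2 .
$$

Since $(I-M)^{k+1}=0$, the inverse $M^{-1}=\sum_{t=0}^k(I-M)^t$ is also bounded by $B$ in this norm.

Given $\rho$, define

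$$
\xi=M^{-1}\rho,\qquad\psi=\sum_a\xi_a\psi_a,\qquad\rho'_b=\rho_b-\hat{\mathbb E}[\psi e_b]. \tag{7}
$$

Then $\mathbb E\rho'=0$. By Cauchy–Schwarz, $\|\psi\|_\infty\le Bd^k|\rho|_*$.

**Third, the residual contracts.** For a nonempty set $R$ of rows, at most a fraction $\nu^{-|R|}$ of the pairs of arrays share exactly those rows. Two such arrays are independent given the shared rows $X^R$. Therefore

$$
\mathbb E(\rho_b')^2\le\sum_{R\ne\emptyset}\nu^{-|R|}\max_{\text{arrays}}\ \mathbb E\big(\mathbb E[\psi e_b\mid X^R]\big)^2. \tag{8}
$$

The function $\mathbb E[\psi_ae_b\mid X^R]$ is a product over columns. Each $i\in T(a)\setminus T(b)$ contributes the mean-zero factor $\mathbb E[\pi_{a_i,j(i)}/\mu_i\mid X^R]$. We use (ii) to count the attributes for which this factor can be nonzero.

- For unrounded averages it requires $j(i)\in R$. This allows at most $\lceil k/r\rceil|R|$ attributes.
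- For rounded averages it requires $R$ to contain all rows other than $j(i)$. This allows at most $k$ attributes if $|R|=r$, at most $\lceil k/r\rceil$ if $|R|=r-1$, and none otherwise. Since $k\ge2$ and $r\ge3$, we have $\lceil k/r\rceil\le(k+r-1)/r\le k(r-1)/r$.

In both cases, $\mathbb E[\psi_ae_b\mid X^R]=0$ unless $|T(a)\setminus T(b)|\le\theta|R|$.

For fixed $b$, terms with different sets $T(a)\setminus T(b)$ are orthogonal. Indeed, some column then occurs in just one of the two terms, through a mean-zero factor. At most $B$ patterns $a$ share the same set. Thus

$$
\mathbb E\big(\mathbb E[\psi e_b\mid X^R]\big)^2\le B\sum_{a:\ |T(a)\setminus T(b)|\le\theta|R|}\xi_a^2 .
$$

For fixed $a$, a pattern $b$ satisfying this restriction retains at least $|a|-\theta|R|$ attributes of $T(a)$. Each additional attribute has at most $d$ positions and contributes a factor $d^{-1}$ to $d^{-|b|}$. So the sum of $d^{-|b|}$ over these patterns is at most $Bd^{\theta|R|-|a|}$. Substituting into (8) gives

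$$
\mathbb E|\rho'|_*^2\le B\sum_{R\ne\emptyset}\Big(\frac{d^\theta}{\nu}\Big)^{|R|}|\rho|_*^2\le\frac14|\rho|_*^2
$$

when $\nu$ is a sufficiently large constant multiple of $d^\theta$.

**Finally, we iterate.** Split the samples into $J$ disjoint batches. For each pattern $a$, start from the coordinate vector $\rho^{a,0}$ of $a$ and apply (7) to the batches in turn. This produces weights $\psi^{a,t}$ and residuals satisfying $\mathbb E|\rho^{a,t}|_*^2\le4^{-t}$.

For every $F=\sum_bF_be_b$, with coefficient vector $\mathbf F$, telescoping (7) gives

$$
F_a=\langle\rho^{a,J},\mathbf F\rangle+\sum_{t<J}\hat{\mathbb E}_t[\psi^{a,t}F]. \tag{9}
$$

Let $Y_1=\sum_a|\rho^{a,J}|_2^2$ and $Y_2=\sum_{a,t}\|\psi^{a,t}\|_\infty$. Neither depends on $F$. We have $\mathbb EY_1\le Bd^{2k}4^{-J}$ and $\mathbb EY_2\le Bd^{2k}$.

Take $J=\lceil B\log(d/\delta)\rceil$. By Markov's inequality, with probability at least $1-\delta$, both $Y_1\le1/4$ and $Y_2\le Bd^{2k}/\delta$ hold. Let $F_{\max}$ be the maximum of $|F|$ on the sampled averages. Then (9) gives

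$$|\mathbf F|_2\le\tfrac12|\mathbf F|_2+Y_2F_{\max}.$$

Since $\max_{\Omega^d}|F|\le Bd^{k/2}|\mathbf F|_2$, the lemma follows. ∎

### A.2 Proof of Lemma 2

**First, the objective is small.** For each leaf, form a grid vector $c$ that encodes the symbols tested on its path and equals $o$ elsewhere. Then $|c|\le k$. Moreover, $c\preceq\operatorname{av}X$ holds exactly when every row of $X$ reaches that leaf. Define

$$
f_l^\circ(u)=2Z(u)\sum_{\text{leaves $c$ with label }l}\mathbb 1[c\preceq u].
$$

These scores vanish on $\mathcal U^*$. On words and averages we have $1/2\le Z\le1$, so they also have margin at least $1$ on every word. By (4), $\sum_l\|f_l^\circ\|^2\le B\gamma^{-k}$. Thus (3) applies with $V=B\gamma^{-k}$. The solution therefore has training margins at least $1-B\varepsilon$, and $|f_l|\le B\varepsilon$ on $\mathcal U$.

**Second, the high-order part is small.** For the conjunction kernel, $f_l=P_l$. For the RBF kernel, at most $(rqd)^t$ grid vectors have $|c|=t$. By Cauchy–Schwarz,

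$$
\Big|\frac{f_l(u)}{Z(u)}-P_l(u)\Big|\le\|f_l\|\Big(\sum_{t>k}(3\gamma rqd)^t\Big)^{1/2}\le B\gamma^{1/2}d^{(k+1)/2}\le B\varepsilon d^k .
$$

This proves parts 2 and 3. It also shows that $|P_l|\le B\varepsilon d^k$ on $\mathcal U$.

**Third, we pass from $\mathcal U$ to $\mathcal U^*$.** Each $s\in\Sigma^S$ has probability at least $p^{|S|}$. By Chernoff's bound, with probability at least $1-\delta/2$, each $s$ is the restriction of at least $p^{|S|}n/2$ training inputs. This proves part 1.

Condition on these restrictions and on the mixture component of each sample. Outside $S$, the samples are then independent words with product distributions. Split the samples with restriction $s$ into $r$ nearly equal groups $A_{s,1},\dots,A_{s,r}$.

Whether an array is admissible depends only on the restrictions $s^1,\dots,s^r$ of its rows. For each admissible tuple of restrictions, apply Lemma 1 to $A_{s^1,1},\dots,A_{s^r,r}$, with failure probability $\delta/(2q^{r|S|})$. We apply it on the attributes outside $S$, padded with dummy attributes to length $d$.

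The function $P_l(\operatorname{av}(s^1,\dots,s^r),\,\cdot\,)$ has order $k$. Its absolute value on the sampled averages is at most $B\varepsilon d^k$. Since Lemma 1 is uniform over functions, its absolute value is at most $B\varepsilon d^{4k}/\delta$ everywhere. A union bound over the tuples proves part 4. ∎

### A.3 Proof of Theorem 1

For $c\in\Omega^d$, call an attribute *fixed* if its value is a symbol, and *free* otherwise. A *completion* of $c$ is a word that agrees with it on all fixed attributes. Call $c$ a *certificate* if all its completions have the same label.

If $c\preceq u$, then $u$ agrees with $c$ on the fixed attributes of $c$. So every point above a certificate is a certificate.

**First, $\mathcal U^*$ is exactly the set of non-certificates.** The rows of an array are completions of its average. Hence no point of $\mathcal U^*$ is a certificate.

Conversely, suppose $c$ is not a certificate. Then it has two completions $x,x'$ with different labels that differ in a single attribute $i$.

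- For rounded averages, take the rows $x$ and $x'$, together with $r-2$ copies of a completion that differs from $x$ at every free attribute. This array is admissible and has average $c$.
- For binary averages, every free column contains both symbols. So some array with average $c$ has first row $x$. In column $i$, exchange the first entry with an entry of the other value. The average is unchanged and the first row becomes $x'$. Since $r\ge3$, some row is untouched, and its label differs from that of $x$ or that of $x'$. One of the two arrays is therefore admissible.

**Second, non-certificates have negligible weight.** Work on the event of Lemma 2. Let $c\in\mathcal U^*$ with $|c|\le k$. For a set $I$ of coordinates where $c$ differs from $o$, let $c^I$ be obtained by moving those coordinates one grid step toward $o$. Taking differences in the definition of $P_l$ gives

$$
W_l(c)=\sum_I(-1)^{|I|}P_l(c^I). \tag{10}
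$$

Each $c^I$ lies below $c$, so it belongs to $\mathcal U^*$. Thus $|W_l(c)|\le2^k\tau$.

**Third, certificates vote correctly.** Fix a word $x$ with label $y$, and a class $l\ne y$. Let $c$ be a certificate whose completions have label $y$. No Universum point lies above $c$, and every training input above $c$ has label $y$. By (5) and the signs in (2),

$$
\Gamma(c):=W_y(c)-W_l(c)=\lambda(c)\sum_{i:\,c\preceq x_i}Z(x_i)(\alpha_{iy}-\alpha_{il})\ge0 . \tag{11}
$$

Consequently, every word $z$ with label $y$ satisfies

$$
\Big|P_y(z)-P_l(z)-\sum_{\substack{c\preceq z,\ |c|\le k\\ c\text{ a certificate}}}\Gamma(c)\Big|\le Bd^k\tau . \tag{12}
$$

**Finally, the vote at $x$ is large enough.** Choose a training input $z$ that agrees with $x$ on $S$. For large $A$, part 3 of Lemma 2 shows that the sum in (12) is at least $1/2$. So some certificate $c\preceq z$ with $|c|\le k$ has $\Gamma(c)\ge1/(Bd^k)$.

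Let $c'$ agree with $c$ on $S$ and equal $o$ elsewhere. Then $c'$ is a certificate, $c'\preceq x$, $c'\preceq c$ and $\lambda(c')\ge\lambda(c)$. By (11), $\Gamma(c')\ge\Gamma(c)$. Apply (12) to $x$ and use part 2 of Lemma 2:

$$
\frac{f_y(x)-f_l(x)}{Z(x)}\ge\frac1{Bd^k}-Bd^k\tau .
$$

Here $\tau=B(\delta/d)^Ad^{4k}/\delta$, and $B$ does not depend on $A$. The right side is therefore positive for sufficiently large $A$. ∎

### A.4 Proof of Theorem 2

**(a)** Only the first step of A.3 used the mixed rule. It suffices to show that every non-certificate $c$ is the rounded average of $L$ words with distinct labels.

Some attribute $i\in S$ is free in $c$. Choose $L$ completions so that rows 1 and 2 agree outside $i$, while row 3 differs from them at every other free attribute. Now set attribute $i$ in each row so that the $L$ labels are distinct. Rows 1 and 2 then differ at $i$, so the rounded average is $c$.

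**(b)** Write a word as $(s,z)$, where $s\in\mathbb Z_L^S$. For $T\subseteq S$, let $s^T$ equal the uniform histogram on the attributes in $T$ and equal $s$ elsewhere.

If $T\ne\emptyset$, then $(s^T,z)\in\mathcal U^*$. To see this, choose signs $\epsilon_i$ with $\sum_{i\in T}\epsilon_i\in\{1,2\}$. In row $j\in\mathbb Z_L$, put the symbol $\epsilon_ij$ at each $i\in T$ and copy $(s,z)$ elsewhere. Each column in $T$ contains every symbol once. The labels are distinct because $L$ is odd.

Work on the event of Lemma 2. For any $z,z'$, put $H(\omega)=P_l(\omega,z)-P_l(\omega,z')$. This function has order $k-1$, because a term of $P_l$ that involves all of $S$ involves no other attribute. Hence
$$\sum_{T\subseteq S}(-1)^{|T|}H(s^T)=0.$$
Every term with $T\neq\emptyset$ has absolute value at most $2\tau$. So $|H(s)|\le2^{k+1}\tau$.

Choose $z'$ so that $(s,z')$ is a training input. By parts 2 and 3 of Lemma 2, the margin of $f/Z$ at $(s,z)$ is at least $1-B\tau>0$. ∎

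### A.5 Proof of Theorem 3

We identify rounded averages with partial words. A partial word with $t$ fixed attributes is satisfied with probability at least $p^t$. By Chernoff's bound and a union bound, the following holds with probability at least $1-\delta/3$. In the original sample, every partial word with at most $4k+1$ fixed attributes has frequency within a factor 2 of its probability. Assume this event and condition on the corrupted sample.

**First, $\mathcal U$ contains every non-certificate $c$ with $|c|\le k$.** Choose completions $x,\bar x$ of $c$ that differ at every free attribute. Form a template array as follows.

- If their labels differ, use $x$ in the first half of the rows and $\bar x$ in the second.
- Otherwise use both of them in the first half, and a completion with another label in the second.

Let $T$ contain the fixed attributes of $c$ and the attributes that the tree reads on the template words. There are at most three such words, so $|T|\le4k$.

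For each row, consider the uncorrupted samples that agree with its template on $T$. They have the same label as the template. Let $\pi\ge p^{4k}$ be the probability of this agreement. The number of these samples is at least $(\pi/2-\eta)n\ge a_0n$ and at most $2\pi n$. At each attribute outside $T$, every symbol occurs in at least $(p\pi/2-\eta)n\ge p\pi n/4$ of them. This is a fraction of at least $p/8$.

A random tuple draws all its rows from these sets with probability at least $a_0^r$, and it is then kept. Given this event, its rows agree at a specified attribute outside $T$ with probability at most $(1-p/8)^{r-1}\le1/(2d)$. On $T$, its rounded average agrees with $c$.

Each draw therefore produces exactly $c$ with probability at least $a_0^r/2$. There are at most $D$ choices of $c$. By the choice of the number of draws, all of them occur with probability at least $1-\delta/3$.

**Second, $\mathcal U$ contains no certificate.** If a kept tuple averages to a certificate, all its inputs have the same true label. One of its halves must then be entirely corrupted. This has probability at most $2\eta^{r/2}=2(a_0/2)^r$ per draw. Over all draws, the probability is at most $8\cdot2^{-r}\log(3D/\delta)$. Since $k\le d$ and $q\le1/p$, this is at most $\delta/3$ for large $A_0$.

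**Finally, we examine the solution.** The zero scores have objective $Cn$, so (3) holds with $V=Cn$. Since $K(x,x)\le D$, we get $|f_l(x)|\le\sqrt{2CnD}<1/2$. Every training sample therefore has positive loss, so $\alpha_{iy_i}=C$ for its observed label.

For a non-certificate $c$ with $|c|\le k$, the first step together with (3) and (10) gives

$$|W_l(c)|\le2^k\,\frac{Cn}{C^*}\le\frac{C}{4D}.$$

Now let $x$ have true label $y$, let $l\ne y$, and let $c\preceq x$ be a certificate with $|c|\le k$. By the second step, the Universum does not contribute to its weights in (5). Each uncorrupted sample above $c$ contributes at least $C$ to $W_y(c)-W_l(c)$. Each corrupted sample contributes at least $-2C$. Hence

$$
W_y(c)-W_l(c)\ge Cn\,(p^k/2-3\eta)\ge C .
$$

The leaf reached by $x$ provides at least one such certificate. The non-certificates contribute at most $C/2$ in total absolute value. So $f_y(x)-f_l(x)\ge C/2>0$. ∎

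### A.6 Proof of Theorem 4

Condition on the training inputs. All scores lie in a space of functions on $\mathbb Z_L^d$ that has dimension $N'\le n+n^r\le N$ and does not depend on $S$. Let $\Pi$ be the orthogonal projection onto this space, applied to each class separately.

Let $H_S(x)$ have coordinates $\mathbb 1[y=l]-1/L$. For distinct $k$-sets, the corresponding coordinates of $H_S$ and $H_{S'}$ are orthogonal, as one sees by averaging over an attribute in $S\setminus S'$. Each coordinate has squared norm at most $1/L$. Bessel's inequality gives

$$
\sum_S\|\Pi H_S\|_2^2\le N. \tag{13}
$$

We have $\langle\bar f(x),H_S(x)\rangle=\bar f_y(x)$. If $x$ is classified correctly, this is the largest coordinate of a vector with sum zero, so it is at least $|\bar f(x)|/(2L)$. It is always at least $-|\bar f(x)|$. Writing $\operatorname{err}(f)$ for the test error, Cauchy–Schwarz yields

$$
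\|\Pi H_S\|_2\ge\frac{\mathbb E\bar f_y(x)}{\|\bar f\|_2}\ge\frac{\sigma(f)}{2L}-2\sqrt{\operatorname{err}(f)} . \tag{14}
$$

**(a)** Under the stated conditions, (14) gives $\|\Pi H_S\|_2\ge\sigma_0/(4L)$. By (13), at most $16L^2N/\sigma_0^2$ sets $S$ have this property.

**(b)** A real function $F$ of order $\kappa$ on the uniform product space satisfies $\|F\|_4\le(\sqrt3L^{1/4})^\kappa\|F\|_2$ (O'Donnell, 2014, Theorem 10.21). The same inequality holds for $|\bar f|$, by the triangle inequality applied to $\sum_l\bar f_l^2$. Hölder's inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ now gives the claim.

**(c)** Write the scores as $f(x)=Q\phi(x)$ with $\phi(x)\in\mathbb R^{N'}$. For each set $S$ that admits zero error, fix one matrix $Q_S$ attaining it. This imposes finitely many strict inequalities. We can therefore perturb the vectors $\phi(x)$, preserving all the inequalities, so that any $N'$ of them are linearly independent.

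For such a finite family, Forster (2002, Theorem 4.1) provides an invertible linear map whose images, normalized to unit length, satisfy $\mathbb E\,\phi\phi^\top=I/N'$. The linear map can be absorbed into each $Q_S$, and the normalization does not change any prediction.

In the new function space, centered scores $\bar f=\bar Q\phi$ satisfy $\mathbb E|\bar f|^2=\|\bar Q\|_F^2/N'$ and $|\bar f|\le\|\bar Q\|_F$. Hence $\sigma(f)\ge N^{-1/2}$. Applying (13) and (14) to this space shows that at most $4L^2N^2$ sets $S$ admit zero error. ∎
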